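# Beyond Duplicates: How Ill-Conditioned a Mahalanobis Kernel Must Be to Count Overlapping Meanings

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahalanobis-Ensemble Decoding prunes candidate tokens using the energy $p_S^\top K_S^{-1}p_S$. It relies on the similarity matrix $K$ both to discount redundancy and to be well conditioned. We show that these requirements conflict, and we determine the trade-off in a simple model of overlapping meanings. Suppose that $N$ tokens carry distinct pairs of meanings and that some set of tokens outnumbers its meanings by a factor $N^{\Omega(1)}$. Let $D$ lie between a large constant and a small power of $N$. Among all token scores and unit-diagonal kernels whose energy tracks the number of covered meanings within a factor $D$, the best smallest eigenvalue is
$$\exp\big(-\Theta(\log^2N/\log D)\big).$$
Polynomially conditioned kernels therefore have polynomial distortion, while a large constant distortion is attained at $\lambda_{\min}=N^{-\Theta(\log N)}$. The lower bound compares sets of equal size, so no size penalty removes it. The matching construction is a Gaussian kernel with designed embeddings, scores and bandwidth.

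## 1 Introduction

A language model decoder usually truncates the next-token distribution before sampling. Classical rules look only at probabilities, so they may keep many tokens that say the same thing. Geometry-aware rules also consult the token embeddings (Davoodi et al., 2026). Among them, Mahalanobis-Ensemble Decoding (ME-Decoding; Xue et al., 2026) treats redundancy as in ensemble pruning. It scores a token set by a quadratic form in the inverse of a similarity matrix $K$.

This matrix has two jobs. Its inverse should make the score reflect the non-redundant content of a set. Its smallest eigenvalue should be large, because the guarantee for greedy selection is $1-e^{-\lambda_{\min}(K)}$ (Das and Kempe, 2018; Xue et al., 2026). That guarantee concerns how well the score is optimized, and says nothing about what the score measures. Xue et al. name the design of $K$ as the first limitation of their method.

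Earlier theory does not settle what a better design could achieve. Approximation of set functions by simpler classes is well studied (Goemans et al., 2009; Devanur et al., 2013; Dobzinski et al., 2021). Lower bounds by counting (Balcan and Harvey, 2011) need a large family of targets, whereas our target is one explicit function. Closest in spirit is the uncertainty relation of Schaback (1995), which trades interpolation error against conditioning. It does not address how the energy varies over subsets. This leads to our question:

> *Can a well-conditioned kernel make the Mahalanobis energy measure how many distinct meanings a token set covers?*

With one meaning per token, it can. With two meanings per token, it cannot do so on any polynomially redundant vocabulary, even if the scores and kernel are chosen with full knowledge of the meanings. Table 1 summarizes the results.

| Meanings per token | Score | $\lambda_{\min}(K)$ | Best distortion |
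|---|---|---|---|
| One | Mahalanobis | $\ge 1/2$ | $\le 2$ |
| Two | Mahalanobis | $\ge N^{-b}$, fixed $b\ge1$ | $N^{\Theta(1/b)}$ |
| Two | Mahalanobis | $\ge N^{-C\log N}$ | $O(1)$ |
| Two | Trace score (Section 4) | $\ge 1/3$ | $\le 4$ |

*Table 1: Distortion as $N\to\infty$. The lower bound in the second row assumes distinct pairs and redundancy $N^{\Omega(1)}$. Here $C$ is a large absolute constant.*

We make the following contributions:

- We prove a conditioning lower bound for every vocabulary of distinct meaning pairs, in terms of its redundancy. It covers all positive scores and all kernels.
- We construct Gaussian kernels that match this bound, up to a constant in the exponent, when the redundancy is polynomial. The construction allows any bounded number of meanings per token.
- We show that the construction's guarantee is impossible with nonnegative ensemble weights, and that a trace score avoids the conflict.

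## 2 Motivation

### 2.1 Background of ME-Decoding

Let $\mathcal V$ be a pool of $N\ge2$ tokens with positive scores $p$. A *kernel* is a positive definite matrix $K$ with unit diagonal. The energy and score of Xue et al. (2026) are
$$\mathrm{MEE}(S)=p_S^\top K_S^{-1}p_S,\qquad \mathrm{MES}(S)=\mathrm{MEE}(S)/c_\lambda^{|S|},$$
where $1\le c_\lambda\le1+\lambda$ and $\lambda$ is a penalty parameter. Their kernel is
$$K_{ij}=\exp\{-(1-e_i^\top e_j)/\epsilon\} \tag{1}$$
for unit embeddings $e_i$ and a bandwidth $\epsilon$. Their theorems assume that the condition number of $K$ is at most $c_\lambda$. This implies $\lambda_{\min}(K)\ge1/(1+\lambda)$.

### 2.2 Connection to Coverage

Give each token $i$ a nonempty set $A_i$ of meanings. The content of a token set and the *redundancy* of the vocabulary are
$$f(S)=\Big|\bigcup_{i\in S}A_i\Big|,\qquad R=\max_{S\ne\varnothing}\frac{|S|}{f(S)}.$$

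Suppose first that each token has one meaning. Take $p=\mathbf 1$, with $K_{ij}=1/2$ for distinct synonyms and $K_{ij}=0$ for other distinct tokens. Then $\lambda_{\min}(K)\ge1/2$, and $s\ge1$ synonyms contribute $2s/(s+1)$ to the energy. Hence $f\le\mathrm{MEE}\le2f$, and the energy discounts duplicates as intended.

### 2.3 Generalizing from Duplicates to Overlaps

In a *pair vocabulary*, the $A_i$ are distinct two-element sets. Tokens are then the edges of a simple graph, and $f(S)$ counts the vertices touched by $S$. For the complete graph, $R=\Theta(\sqrt N)$.

Overlap now plays two roles. The $s$ edges of a star all overlap, yet they cover $s+1$ meanings. In a large clique with $s$ edges most pairs are disjoint, yet only about $\sqrt{2s}$ meanings are covered. A faithful score must discount the clique without discounting the star.

## 3 Main Results: Distortion versus Conditioning

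### 3.1 Distortion

We define
$$\operatorname{dist}(p,K)=\max_{|S|=|S'|\ge1}\ \frac{f(S)}{f(S')}\cdot\frac{\mathrm{MEE}(S')}{\mathrm{MEE}(S)}.$$
Only sets of equal size are compared. The distortion is therefore the same for MEE, for MES, and for any other multiplicative size penalty. It is also unchanged when $p$ is rescaled. If $\mathrm{MEE}/f$ varies by at most a factor $D$ over all nonempty sets, then $\operatorname{dist}(p,K)\le D$.

### 3.2 Construction of the Similarity Matrix

Our embedding stacks random projections of the indicator vector of $A_i$. Their dimensions are $B,B^2,B^3,\dots$, and each block is polynomially smaller in magnitude than the one before. A set covering about $B^j$ meanings determines roughly the first $j$ blocks of a hidden vector, which gives it energy about $B^j$.

There are $O(\log N/\log B)$ blocks, and each costs a factor $N^{O(1)}$ in conditioning. The idea of separating feature scales comes from the flat limit of kernel interpolation (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021).

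### 3.3 Theoretical Properties

Our first theorem shows that this cost cannot be avoided.

**Theorem 3.1 (Conditioning Barrier).** *There is an absolute constant $c>0$ with the following property. Consider a pair vocabulary with redundancy $R\ge2$, positive scores $p$, and a kernel with smallest eigenvalue $\mu$. Suppose that $D\ge2$ and*
$$\ln(N/\mu)\cdot\ln D\le c\ln^2R .$$
*Then there are nonempty token sets $S,S'$ with*
$$|S|=|S'|,\qquad f(S)\ge D\,f(S'),\qquad \mathrm{MEE}(S)\le(1+R^{-1/100})\,\mathrm{MEE}(S').$$

In words, a set can cover $D$ times as many meanings as another and receive almost no credit for them.

The proof assigns to each meaning a direction that affects only the tokens carrying that meaning. It then compares the strengths of these directions across many set sizes. Under the hypothesis, two well-separated sizes give comparable strengths. A few shared meanings can then cheaply cancel the residuals of many new tokens, which hides their new meanings from the energy.

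The next theorem gives the converse.

**Theorem 3.2 (Faithful Gaussian Kernels).** *Suppose that $1\le|A_i|\le t$ for all $i$, and let $B$ be an integer with $2\le B\le tN$. There exist a positive probability vector $p$, a kernel of the form (1) for some embeddings and bandwidth, and a scale $\sigma>0$ such that*
$$\frac{f(S)}{32tB}\le\sigma\,\mathrm{MEE}(S)\le10B\,f(S)\quad\text{for all }S\subseteq\mathcal V,$$
$$\lambda_{\min}(K)\ge\exp\{-400\ln^2(tN)/\ln B\}.$$

Together the two theorems determine the trade-off.

**Corollary 3.3 (Distortion–Conditioning Law).** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that the following holds. For every pair vocabulary with $R\ge N^\alpha$ and every $D$ with $2560\le D\le N^{c_\alpha}$,*
$$\sup\{\lambda_{\min}(K):\operatorname{dist}(p,K)\le D\text{ for some }p\}=\exp\Big(-\Theta_\alpha\Big(\frac{\ln^2N}{\ln D}\Big)\Big).$$

## 4 Analysis

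**Consequences for ME-Decoding.** Consider a pair vocabulary with $R\ge\max(2,N^\alpha)$. If $\lambda_{\min}(K)\ge N^{-b}$, Theorem 3.1 gives
$$\operatorname{dist}(p,K)\ge\tfrac12N^{c\alpha^2/(b+1)}.$$
For fixed $\lambda$, this covers every kernel satisfying the hypothesis of Xue et al. It also covers every kernel stabilized by adding an inverse-polynomial multiple of the identity. Learned or context-dependent embeddings do not help, since the theorem ranges over all $p$ and $K$.

**Nonnegative Weights.** The energy equals $\max_w(2p_S^\top w-w^\top K_Sw)$. Let $\mathrm{MEE}^+$ be the same maximum over $w\ge0$, as in prototype selection (Gurumoorthy et al., 2019). For this variant the guarantee of Theorem 3.2 fails, whatever the conditioning.

**Proposition 4.1 (Negative Weights Are Necessary).** *Suppose that a pair vocabulary forms a $d$-regular graph. If $f(S)\le\mathrm{MEE}^+(S)\le Df(S)$ for all $S$, then $D\ge\sqrt d/24$.*

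**Alternative Objectives.** A well-conditioned pairwise kernel does contain the required information. The standard effective dimension (Zhang, 2005) extracts it.

**Proposition 4.2 (A Trace Score Suffices).** *For a pair vocabulary, put $H_{ij}=|A_i\cap A_j|$ and $K=(H+I)/3$. Then $K$ is a kernel with $\lambda_{\min}(K)\ge1/3$, and*
$$f(S)/4\le|S|-\tfrac13\operatorname{tr}K_S^{-1}\le f(S)\quad\text{for all }S.$$

## 5 Conclusion

The Mahalanobis energy handles duplicate tokens with a smallest eigenvalue of $1/2$. On polynomially redundant pair vocabularies, constant distortion requires an eigenvalue of $N^{-\Omega(\log N)}$, and this rate is attained. In this model, redundancy control with a well-conditioned kernel calls for a different objective.

## Limitations

The results are asymptotic, and the constant $c$ is too small to say anything about a pool of 512 tokens. Meanings are idealized as equally weighted labels. Theorem 3.1 exhibits large sets that the score fails to separate. It does not say that a greedy decoder visits them.

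Theorem 3.2 chooses the scores and bandwidth freely, so it need not hold for a given model's probabilities or for the adaptive bandwidth of Xue et al. We do not know whether its factor $t$ is necessary when tokens have many meanings.

## References

- M.-F. Balcan and N. Harvey. 2011. Learning submodular functions. *STOC*.
- S. Barthelmé and K. Usevich. 2021. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*
- A. Das and D. Kempe. 2018. Approximate submodularity and its applications. *JMLR*.
- A. G. Davoodi, N. Rezazadeh, S. P. Mousavi Davoudi, and P. Pezeshkpour. 2026. Geometry-aware decoding with Wasserstein-regularized truncation and mass penalties for large language models. arXiv:2602.10346.
- N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. 2013. On the approximation of submodular functions. arXiv:1304.4948.
- S. Dobzinski, U. Feige, M. Feldman, and R. Paes Leme. 2021. Are gross substitutes a substitute for submodular valuations? arXiv:2102.13343.
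- T. Driscoll and B. Fornberg. 2002. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*
- M. Goemans, N. Harvey, S. Iwata, and V. Mirrokni. 2009. Approximating submodular functions everywhere. *SODA*.
- K. Gurumoorthy, A. Dhurandhar, G. Cecchi, and C. Aggarwal. 2019. Efficient data representation by selecting prototypes with importance weights. *ICDM*.
- L. Pyber. 1985. Regular subgraphs of dense graphs. *Combinatorica*.
- R. Schaback. 1995. Error estimates and condition numbers for radial basis function interpolation. *Adv. Comput. Math.*
- D. Xue, C. Du, Z. Wang, W. Dai, and C. Meng. 2026. Beyond truncation: Rethinking LLM decoding as ensemble pruning. arXiv:2609.18723.
- T. Zhang. 2005. Learning bounds for kernel regression using effective data dimensionality. *Neural Computation*.

## A Proofs of Theoretical Results

Write $F=\mathrm{MEE}$ and $\mu=\lambda_{\min}(K)$. Choose unit vectors $x_i$ with Gram matrix $K$, and a vector $y$ with $\langle y,x_i\rangle=p_i$ for all $i$. Let $y_S$ be the orthogonal projection of $y$ onto the span of $\{x_i:i\in S\}$. Then
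$$F(S)=\|y_S\|^2=\min\{\|z\|^2:\langle z,x_i\rangle=p_i\text{ for }i\in S\}. \tag{2}$$
We use three standard consequences.

- **(P1)** If $S\subseteq S'$, then $y_{S'}-y_S$ is orthogonal to every $x_i$ with $i\in S$. Its squared norm is $F(S')-F(S)$.
- **(P2)** For every $r\in\mathbb R^N$, some $z$ with $\|z\|\le\|r\|/\sqrt\mu$ satisfies $\langle z,x_i\rangle=r_i$ for all $i$.
- **(P3)** $\max_{i\in S}p_i^2\le F(S)\le(N/\mu)\max_{i\in S}p_i^2$.

For a vertex set $U$ of a pair vocabulary, let $E(U)$ be the set of edges inside $U$. Write $F[U]=F(E(U))$ and $y[U]=y_{E(U)}$. For $U\subseteq U'$, put $\iota(U,U')=1-F[U]/F[U']$, with $\iota=0$ if both energies vanish.

**Lemma A.1 (Slow Relative Growth).** *Consider a graph with $Q$ vertices and at most $N$ edges. Suppose that $L=\ln(N/\mu)\ge1$, and let $1\le k\le m\le Q/3$ be integers. There is an integer $n\in(2m,3m]$ such that, for uniformly random $Z\subseteq T$ and $w\notin T$ with $|Z|=k$ and $|T|=n-1$,*
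$$\mathbb E\,\iota(T,T+w)\le\frac{18L}m,\qquad \mathbb E\,\iota(T\setminus Z,T)\le\frac{18Lk}m .$$

*Proof.* Order the vertices at random and let $U_n$ consist of the first $n$. Put $\iota_n=\mathbb E\,\iota(U_{n-1},U_n)$. Call $n$ a *record* if $\max_{e\in E(U_n)}p_e^2$ increases at step $n$, where an empty maximum is zero.

Given $U_n$, a record requires the last vertex to be an endpoint of a fixed maximizing edge. This has probability at most $2/n$. So the expected number of records in $(m,3m]$ is at most $4$.

Each record contributes at most $1$ to $\sum\iota(U_{n-1},U_n)$. Each run of non-records contributes at most $L$, by (P3) and the inequality $1-1/x\le\ln x$. Hence
$$\sum_{m<n\le3m}\iota_n\le4+5L\le9L.$$
By averaging, some $n\in(2m,3m]$ satisfies $\iota_n+\frac1k\sum_{i=1}^k\iota_{n-i}\le18L/m$. Take $T=U_{n-1}$ and $T\setminus Z=U_{n-1-k}$. Since $\iota$ is subadditive along chains, both claims follow. ∎

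### Proof of Theorem 3.1

**Step 1: Parameters.** Put $L=\ln(N/\mu)$. Since $L\ge\ln R$, the hypothesis gives $\ln R\ge(\ln2)/c$ and $L\le(c/\ln2)\ln^2R$. By taking $c$ small, we may assume that $R$ exceeds any absolute constant.

Pyber (1985) proved that, for an absolute constant $C_0$, every graph with $n\ge2$ vertices and at least $C_0d^2n\ln n$ edges has a $d$-regular subgraph. Apply this to an edge set attaining $R$. It has at most $2N$ vertices, and $\ln N\le\ln^2R$, so we obtain a $d$-regular subgraph with $d\ge R^{1/3}$.

Discard all other tokens, keeping the values of $N$, $\mu$ and $L$. Properties (P1)–(P3) remain valid. Let $Q$ be the number of remaining vertices, so that $d<Q\le N$. Round $D$ up to an integer and set
$$h=d^{1/20},\qquad B=2^{12}D,\qquad J=\lfloor\ln h/\ln B\rfloor,\qquad\varphi=e^{-L}.$$
For small $c$, the number $h$ is large and $L\ln B\le\frac13\ln^2h$. Since also $L\ge20\ln h$, we have
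$$J\ge2+\frac{2L}{\ln h},\qquad B^J\le h,\qquad\ln Q\le L\le\ln^2h. \tag{3}$$
For $1\le j\le J$, put $m_j=\lceil Q/h^2\rceil B^j$ and $k_j=\lfloor m_j/h^9\rfloor$. Then $h^{18}\le m_j\le2Q/h$. Let $n_j\in(2m_j,3m_j]$ be the size given by Lemma A.1 for $m_j$ and $k_j$.

**Step 2: One direction per meaning.** For $w\in U$, let $u^U_w$ be the unit vector along $y[U]-y[U-w]$, or zero if this difference vanishes. By (P1),
$$\langle u^U_w,x_e\rangle=0\quad\text{whenever }e\in E(U)\text{ and }w\notin e. \tag{4}$$
For an edge $vw\in E(U)$, define
$$a_U(w,v)=\langle u^U_w,x_{vw}\rangle,\qquad\rho_U(vw)=\min\{|a_U(w,v)|,|a_U(v,w)|\}\le1 .$$

**Step 3: Two comparable scales.** Choose a uniformly random oriented edge $(v,w)$ and order the other vertices at random. Let $U_j$ consist of $v$, $w$ and the first $n_j-2$ other vertices. Give the index $j$ the colour
$$\big\lfloor-\log_h\max\{\rho_{U_j}(vw),\varphi\}\big\rfloor.$$
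By (3) there are at most $1+L/\ln h\le J/2$ colours. So at least $J/2$ pairs of indices share a colour.

Since $\sum_{j<j'}2^{j-j'}<J$, some fixed pair $j<j'$ shares a colour with probability at least $\gamma/2$, where $\gamma=2^{j-j'}$. From $B^J\le h$ we get $\gamma^2\ge1/h$ and $\gamma/8\ge1/h$.

Write $m=m_j$, $k=k_j$, $T=U_j-w$ and $U=U_{j'}$. Given $(T,U)$, call a neighbour $v\in T$ of $w\in U\setminus T$ a *partner* of $w$ if
$$|a_{T+w}(w,v)|\le h\max\{\rho_U(vw),\varphi\}. \tag{5}$$
The colours do not depend on the orientation of the edge, and at least one orientation attains the minimum defining $\rho_{U_j}$. Hence our random $v$ is a partner of $w$ with probability at least $\gamma/4$.

**Step 4: Many meanings with many partners.** Choose $Z\subseteq T\subseteq U$ uniformly with sizes $k$, $n_j-1$ and $n_{j'}$. Choose $w$ uniformly in $U\setminus T$. Let $Y$ count the neighbours of $w$ in $Z$, and let $X\le Y$ count its partners in $Z$.

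Weight this distribution by $Y$ and pick a uniform neighbour $v\in Z$. The resulting tuple $(T,U,v,w)$ has the distribution of Step 3, because both are uniform over all admissible tuples. Therefore $\mathbb EX\ge\frac\gamma4\mathbb EY$.

By regularity, $Y$ is hypergeometric with mean $\bar d=dk/(Q-1)\ge h^8$. Thus $\mathbb EY^2\le\bar d^2+\bar d\le2\bar d^2$. By Cauchy–Schwarz,
$$\frac{\gamma\bar d}4\le\mathbb EX\le\frac{\gamma\bar d}8+\sqrt{2\bar d^2\Pr[X\ge\gamma\bar d/8]}.$$
Since $\gamma\bar d/8\ge h^7$, we obtain $\Pr[X\ge h^7]\ge\gamma^2/128$.

By Lemma A.1 and Markov's inequality, the bounds
$$\iota(T,T+w)\le h^2/m,\qquad\iota(T\setminus Z,T)\le h^2k/m\le h^{-7} \tag{6}$$
both hold except with probability at most $36L/h^2\le\gamma^2/256$.

We can therefore fix $Z,T,U$ such that at least a $\gamma^2/256$ fraction of the vertices $w\in U\setminus T$ satisfy (6) and have at least $h^7$ partners in $Z$. Since $|U\setminus T|\ge B^{j'-j}m$, the number of such vertices is at least
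$$(B/4)^{j'-j}\,m/256\ge4Dm.$$
Let $W$ consist of exactly $4Dm$ of them. Note that $|W|\le hm$.

For $w\in W$ we have $F[T+w]>0$, so (6) gives $F[T]>0$. Rescale $p$ so that $F[T]=1$. Then (6) and (P1) give $\|y[T+w]-y[T]\|\le h^2/\sqrt m$.

For a partner $v$ of $w\in W$, consider the residual
$$r_{vw}=p_{vw}-\langle y[T],x_{vw}\rangle=\|y[T+w]-y[T]\|\;a_{T+w}(w,v).$$
By (5), with $\beta=h^3/\sqrt m$,
$$|r_{vw}|\le\beta\max\{\rho_U(vw),\varphi\}. \tag{7}$$

**Step 5: Cancelling the residuals.** Put $\theta=h^{-5}$ and
$$\mathcal G=\{0\}\cup\{\pm\beta(1+\theta)^{-i}:0\le i\le\lceil2L/\theta\rceil\}.$$
This grid has at most $h^6$ points, and its smallest positive point is at most $\beta\varphi$. Choose $t_v\in\mathcal G$ independently and uniformly for $v\in Z$. We say that a partner $v\in Z$ *offers* a number $\tau$ to $w\in W$ in the following two cases.

- *Small residual:* $|r_{vw}|\le\beta\varphi$, $t_v=0$ and $\tau=0$.
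- *Large residual:* $|r_{vw}|>\beta\varphi$, $|\tau|\le\theta\beta$ and
$$t_v\,a_U(v,w)+\tau\,a_U(w,v)=r_{vw}. \tag{8}$$

We claim that for every partner, some value of $t_v$ gives an offer $\tau\ge0$ and some value gives an offer $\tau\le0$. This is clear for a small residual.

For a large residual, (7) gives $0<|r_{vw}|\le\beta\rho_U(vw)$. So $t^*=r_{vw}/a_U(v,w)$ satisfies $\beta\varphi\le|t^*|\le\beta$. There are grid points $t^-\le t^*\le t^+$, each within $\theta|t^*|$ of $t^*$. For these two choices of $t_v$, the solutions $\tau$ of (8) have weakly opposite signs. Both satisfy $|\tau|\le\theta|r_{vw}|/|a_U(w,v)|\le\theta\beta$, which proves the claim.

A given $w$ therefore lacks an offer of a given sign with probability at most $(1-h^{-6})^{h^7}\le e^{-h}$. Next put $z_1=\sum_{v\in Z}t_vu^U_v$. The $t_v$ are independent with mean zero, so $\mathbb E\|z_1\|^2\le k\beta^2\le h^{-3}$. By (3), $2Qe^{-h}+1/h<1$. Hence we can fix the $t_v$ so that $\|z_1\|\le1/h$ and every $w\in W$ has offers of both signs.

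Now let each $w$ independently accept one of two such offers, with probabilities that give the accepted value $\tau_w$ mean zero. For $z_2=\sum_{w\in W}\tau_wu^U_w$ we have
$$\mathbb E\|z_2\|^2\le|W|\theta^2\beta^2\le h^{-3}.$$
Fix choices with $\|z_2\|\le1/h$. Let $e_w$ be the edge joining $w$ to the partner whose offer it accepted.

Finally, use (P2) to choose $z_3$. Its inner product is $r_{e_w}$ with each $x_{e_w}$ having a small residual, and zero with every other token vector. Then
$$\|z_3\|\le\sqrt{|W|}\,\beta\varphi/\sqrt\mu\le h^{3.5}/N\le1/h .$$

**Step 6: The two sets.** Put
$$S=E(T\setminus Z)\cup\{e_w:w\in W\},\qquad z=y[T]+z_1+z_2+z_3 .$$
By (4), the corrections $z_1,z_2,z_3$ are orthogonal to the tokens in $E(T\setminus Z)$. On an edge $e_w$, only $z_3$ and the directions of its two endpoints act. They cancel the residual, by (8) if it is large and by the choice of $z_3$ if it is small. So $z$ is feasible in (2), and
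$$F(S)\le(1+3/h)^2,\qquad f(S)\ge|W|=4Dm .$$

Choose any $m$ vertices of $W$. At least $mh^7\ge|W|$ edges join them to $Z$. Form $S'$ by adding exactly $|W|$ of these edges to $E(T\setminus Z)$. Then $|S'|=|S|$, and by (6),
$$f(S')\le|T|+m\le4m,\qquad F(S')\ge F[T\setminus Z]\ge1-h^{-7}.$$
Thus $f(S)\ge Df(S')$. Since $h\ge R^{1/60}$ and $R$ is large, $F(S)/F(S')\le1+7/h\le1+R^{-1/100}$. ∎

We turn to the construction. Call a token set *irredundant* if each of its tokens has a meaning that no other token in the set has. Every set $S$ contains an irredundant subset of size at least $f(S)/t$, namely a minimal subset with the same union.

Put $n=tN$, so that there are at most $n$ meanings. Let $\chi_i$ be the indicator vector of $A_i$. From now on, $J$ is the least integer with $B^J\ge2n$. Put
$$d_j=B^j,\qquad s_j=d_1+\dots+d_j,\qquad\Gamma=4n^2,\qquad\delta=n^{-16}.$$
Then $1+s_j\le2d_j\le4n^2$ for $1\le j\le J$.

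**Lemma A.2 (Uniformly Invertible Projections).** *There are matrices $G_1,\dots,G_J$, where $G_j$ has $d_j$ rows and one column per meaning, with the following properties. Write $G_{\le j}$ for the vertical stack of the first $j$ of them.*

*(a) $\|G_{\le J}\|\le4n^{3/2}$.*

*(b) Every submatrix of $G_j$ formed by at most $d_j/2$ columns has least singular value at least $\delta$.*

*(c) Suppose that $4s_j$ tokens form an irredundant set, and split them into pairs $(i,i')$. Let $M$ have the columns $\chi_i-\chi_{i'}$. Then $\|M^\top G_{\le j}^\top\xi\|\ge\delta\|\xi\|$ for all $\xi$.*

*Proof.* We use the standard net argument. Take independent standard Gaussian entries. Then $\mathbb E\|G_{\le J}\|_F^2\le4n^3$, so (a) fails with probability at most $1/4$.

Each matrix $P$ to be bounded in (b) or (c) has $q\ge2$ rows and at most $q/2$ columns. For a unit vector $\xi$, the vector $P\xi$ is centred Gaussian with covariance at least $I_q$. In case (c) this holds because the private meanings give an identity submatrix of $M$. Under (a) we also have $\|P\|\le\Gamma$, since $\|M\|\le\sqrt n$.

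The unit sphere has a $(\delta/\Gamma)$-net of size at most $(3\Gamma/\delta)^{q/2}$. Each net point satisfies $\|P\xi\|\le2\delta$ with probability at most $(2\delta)^q$. So the probability that (a) holds and $P$ fails is at most $(12\Gamma\delta)^{q/2}$.

For each $j$, each of (b) and (c) involves at most $n^{2q}$ matrices. The total failure probability is at most $\frac14+2J\cdot48n^{-10}$. This is less than $1$, because $J\le2n$ and $n\ge2$. ∎

### Proof of Theorem 3.2

**The kernel.** Put $\zeta=n^{-24}$ and $\eta=\zeta^{J+1}$. With $\mathbf b_i$ the standard basis of $\mathbb R^N$, define
$$u_i=(\zeta G_1\chi_i,\ \dots,\ \zeta^JG_J\chi_i,\ \zeta^{J+1}\mathbf b_i),\qquad\psi_i=\Big(1,\ \eta u_i,\ \big(\eta^ku_i^{\otimes k}/\sqrt{k!}\big)_{k\ge2}\Big).$$
Then $\|u_i\|\le1$ and $\langle\psi_i,\psi_l\rangle=\exp(\eta^2\langle u_i,u_l\rangle)$. The tensor terms of $\psi_i$ have total norm at most $\eta^2$. The normalized vectors $x_i=\psi_i/\|\psi_i\|$ have Gram matrix
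$$K_{il}=\exp(-\eta^2\|u_i-u_l\|^2/2).$$
The $u_i$ are affinely independent, so they lie on a sphere. Translating and rescaling that sphere puts $K$ in the form (1).

The coordinates $\mathbf b_i$ and the bound $\|\psi_i\|^2\le e$ give
$$\lambda_{\min}(K)\ge\eta^2\zeta^{2J+2}/e=n^{-96(J+1)}/e.$$
Since $J+1\le4\ln n/\ln B$, this is at least $\exp(-400\ln^2n/\ln B)$.

**The scores.** Let $y$ equal $1$ on the constant coordinate and on every coordinate of the $J$ blocks, and $0$ elsewhere. Then $\|y\|\le2n$ and $\langle y,\psi_i\rangle\ge1-2n\eta\ge0.9$. So $p_i=\langle y,x_i\rangle\ge1/2$. We prove the bounds for these scores with $\sigma=1$. Normalizing $p$ afterwards changes only $\sigma$.

**Upper bound.** Let $S\ne\varnothing$, and let $j\ge1$ be least with $d_j\ge2f(S)$. Then $j\le J$ and $d_j\le2Bf(S)$. By Lemma A.2(a) and (b), there is a vector $\xi$ with $\|\xi\|\le2n\Gamma\zeta/\delta\le1$ such that
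$$G_j^\top\xi=\sum_{l>j}\zeta^{l-j}G_l^\top\mathbf 1\quad\text{on the meanings covered by }S.$$
Obtain $z$ from $y$ by adding $\xi$ to block $j$ and setting all later blocks to zero. Then $\langle z-y,\psi_i\rangle=0$ for $i\in S$. By (2),
$$F(S)\le(\sqrt{2d_j}+1)^2\le5d_j\le10Bf(S).$$

**Lower bound.** Let $S_0\subseteq S$ be irredundant with $|S_0|\ge f(S)/t$. If $|S_0|<8B$, then (P3) gives $F(S)\ge1/4\ge f(S)/(32tB)$.

Otherwise let $j$ be largest with $8d_j\le|S_0|$, so that $j<J$ and $d_j>|S_0|/(8B)$. Pair up $4s_j$ tokens of $S_0$, and let $M$ be as in Lemma A.2(c). The vector $\Delta=y-y_S$ has norm at most $2n$ and is orthogonal to every $\psi_i$ with $i\in S$. Write $\Delta_l$ for its $l$-th block, and put $\xi=(\zeta^l\Delta_l)_{1\le l\le j}$.

For each pair, subtract the two orthogonality relations and divide by $\eta$. The constant coordinate cancels, and the first $j$ blocks give the corresponding entry of $M^\top G_{\le j}^\top\xi$. Over all pairs, the later blocks contribute a vector of norm at most $\Gamma\zeta^{j+1}\|\Delta\|$. The remaining coordinates contribute at most $3\zeta^{J+1}\|\Delta\|$ per pair. Therefore
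$$\delta\zeta^j\|\Delta_j\|\le\|M^\top G_{\le j}^\top\xi\|\le(\Gamma+3\sqrt n)\,\zeta^{j+1}\|\Delta\|\le4n\Gamma\zeta^{j+1}.$$
This gives $\|\Delta_j\|\le16n^{-5}\le1/2$. Block $j$ of $y_S$ thus has norm at least $\sqrt{d_j}-\frac12\ge\sqrt{d_j}/2$. Hence $F(S)\ge d_j/4\ge f(S)/(32tB)$. ∎

### Proof of Corollary 3.3

We may assume $c\le1$ in Theorem 3.1. Take $c_\alpha=c\alpha^2/4$, so that $R\ge D\ge2$.

Suppose that $\operatorname{dist}(p,K)\le D$. The conclusion of Theorem 3.1 with parameter $3D$ would give distortion at least $3D/2$, so its hypothesis fails. Since $\ln(3D)\le2\ln D$,
$$\ln\frac1\mu>\frac{c\alpha^2\ln^2N}{2\ln D}-\ln N\ge\frac{c\alpha^2\ln^2N}{4\ln D}.$$
Conversely, apply Theorem 3.2 with $t=2$ and $B=\lfloor\sqrt{D/640}\rfloor\ge2$. The distortion is at most $640B^2\le D$, and $\ln B=\Theta(\ln D)$. ∎

### Proof of Proposition 4.1

Let the graph have $Q$ vertices, so that $N=dQ/2$. Put $\tilde x_e=x_e/p_e$. By quadratic programming duality,
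$$\mathrm{MEE}^+(S)=\min\{\|z\|^2:\langle z,\tilde x_e\rangle\ge1\text{ for }e\in S\}.$$
The lower bound on singletons gives $\|\tilde x_e\|^2\le1/2$.

For a unit vector $z$ and $a>0$, the edges with $\langle z,\tilde x_e\rangle\ge a$ cover at most $a^{-2}$ vertices. Hence the $j$-th largest inner product is at most $j^{-1/2}$ within a star, and at most $(d/2j)^{1/2}$ in the whole graph. Summing over $j$ and maximizing over $z$ gives
$$\Big\|\sum_{e\ni v}\tilde x_e\Big\|^2\le4d,\qquad\Big\|\sum_e\tilde x_e\Big\|^2\le d^2Q.$$

Include each vertex in $U$ independently with probability $q=d^{-1/2}$, and put $g=\sum_{e\in E(U)}\tilde x_e$. Expanding $g$ in the centred vertex indicators gives uncorrelated terms, so
$$\mathbb E\|g\|^2\le q^4d^2Q+4q^3dQ+q^2N/2\le6Q.$$
Since $\mathrm{MEE}^+(E(U))\le D|U|$, we have $|E(U)|\le\sqrt{D|U|}\,\|g\|$. Taking expectations and applying Cauchy–Schwarz gives $(Q/2)^2\le DqQ\cdot6Q$. Thus $D\ge\sqrt d/24$. ∎

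### Proof of Proposition 4.2

The matrix $H$ is the Gram matrix of the $\chi_i$ and has diagonal $2$. So $K$ has unit diagonal and $K\succeq I/3$.

The score equals $\sum\nu/(1+\nu)$, summed over the eigenvalues $\nu$ of $H_S$. This is at most $\operatorname{rank}H_S\le f(S)$. An irredundant $S_0\subseteq S$ with $|S_0|\ge f(S)/2$ satisfies $H_{S_0}\succeq I$. By interlacing, $H_S$ has at least $|S_0|$ eigenvalues that are at least $1$, and each contributes at least $1/2$. ∎
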